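# Optimal Round and Bit Complexity of Multi-Level Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is too large for one device can be cut into $n$ consecutive parts, whose owners exchange activations and their gradients. Existing guarantees for compressing these messages either concern a penalized surrogate of the training problem or deteriorate exponentially with $n$. We give an error feedback method that finds an $\varepsilon$-stationary point of the original objective in $\mathcal O(nL\Delta/(\alpha\varepsilon^2))$ rounds. Here $\alpha$ is the contraction parameter of the compressor, $L$ is the smoothness constant implied by the local models, and $\Delta$ is the initial gap. For activations of width $D$ and messages of $B$ bits, the method uses $\mathcal O(n(1+D/B)L\Delta/\varepsilon^2)$ rounds and $\mathcal O(nD\log n\cdot L\Delta/\varepsilon^2)$ bits. For large width, and under an explicit bound on $\Delta$, all three estimates are optimal up to absolute constants. The lower bounds allow arbitrary randomized algorithms and arbitrary encodings.

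## 1. Introduction

Distributed training is often limited by the network, and compression is a standard remedy. In the horizontal regime the compressed vectors are averaged, so their errors simply add. In the multi-level vertical regime each worker applies its model to the message of its neighbor. An error made on one link then passes through every later model and every later compressor.

The paper *Communication-Efficient Multi-Level Vertical Federated Learning* (Anonymous) avoids this nesting by replacing the composition with quadratic penalties. Its main result, Theorem 3.7, is an $\mathcal O(1/T)$ rate for the method `SVFL-EF21`. That rate concerns the penalized problem, whose solutions need not be stationary for the original one, and its constant grows as $\alpha^{-2}$. Here we treat the original problem and determine how much communication it requires.

### 1.1. Related Works

• **Error feedback.** `EF21` (Richtárik et al., 2021) compresses the difference between a vector and its current estimate. Huang et al. (2022) repeat this operation on a frozen vector to obtain a stronger contraction. We use both ideas.

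• **Compression in the vertical setting.** Wang et al. (2022) compress changes of activations, and Valdeira et al. (2024) prove an $\mathcal O(1/T)$ rate for one level. The closest multi-level result for the original objective is `Clapping` (Kong et al., 2025, Theorems 1 and 2). It also handles streaming data, which we do not consider. Without sampling noise, its bounds contain a factor of at least $\alpha^{-2(n-1)}$, and each iteration takes $2(n-1)$ consecutive transmissions.

• **Lower bounds.** Huang et al. (2022) and Tyurin (2026) prove lower bounds for horizontal problems. They consider zero-respecting algorithms with worst-case compressors and with sparsifiers, respectively. Our hard function builds on the randomly rotated chain of Carmon et al. (2020), the flat regions of Woodworth & Srebro (2016), and the odd–even splitting of Arjevani & Shamir (2015).

• **Computation on a line.** Langberg et al. (2019) show that a single exact matrix-chain product over $\mathbb F_2$ cannot be pipelined. Yang et al. (2017) show that distortion accumulates when Gaussian vectors are summed along a line, which leads to a total rate of order $n\log n$. We need analogous effects for approximate products with real matrices that are reused adaptively throughout an optimization run.

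### 1.2. Our Contributions

• **New algorithm.** `Wave-EF21` solves the original problem with $\mathcal O(n/\alpha)$ rounds per gradient step (Theorem 3.5). This replaces the exponential factor above.

• **Matching lower bounds.** The depth must multiply $1/\alpha$, and for every encoding it must multiply $1+D/B$. Moreover, $\Omega(\log n)$ bits per coordinate, link and step are necessary (Theorem 4.1). This is the main technical part of the paper.

• **The penalized problem.** For the formulation of Anonymous itself, we reduce $\alpha^{-2}$ to $\alpha^{-1}$ (Proposition 3.6).

### 1.3. Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Jacobian of $F_i(x_i,z_i)$ is $J_i$, with blocks $J_{i,x}$ and $J_{i,z}$. The projection onto the ball of radius $c^i$ around the origin is $\Pi_i$, where $c$ comes from Assumption 3.2. The *width* $D$ bounds the dimensions of $z_1,\dots,z_{n-1}$. Asymptotic notation hides only absolute constants.

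## 2. Introduction of the `Wave-EF21` Algorithm

There are $n\ge2$ workers on a line. Worker $i$ owns a model $F_i$ with parameters $x_i$, and the goal is

$$\min_{x=(x_1,\dots,x_n)} f(x):=F_1(x_1,F_2(x_2,\dots,F_n(x_n,z_n)\dots)),\tag{1}$$

where $z_n$ is the fixed dataset. An *oracle call* of worker $i$ takes $(x_i,z_i,p)$ and returns $F_i(x_i,z_i)$ and $J_i^\top(x_i,z_i)p$. In a *round*, each worker makes oracle calls and then may send one message to each neighbor. That message can be read from the next round on.

Anonymous replaces (1) with the minimization of

$$\Psi(x,z):=F_1(x_1,z_1)+\sum_{i=2}^n\lambda_i\|F_i(x_i,z_i)-z_{i-1}\|^2\tag{2}$$

subject to $z_{i-1}\in\operatorname{Im}F_i$. This changes the solutions. Take $F_3\equiv0$, $F_2(x,z)=(x,z)$ and $F_1(a,b)=\sin b-\cos(a-b)$, so that $f=-\cos x_2$. For $\lambda_2\ge1$, problem (2) is minimized at $x_2=a=b=b^*$, where $\cos b^*+2\lambda_2b^*=0$. At this point $f'=\sin b^*\ne0$. We therefore work with (1) directly.

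### 2.1. Algorithm Description

Backpropagation transmits $2n-2$ vectors, which we call *streams*:

$$(y_1,\dots,y_{2n-2})=(z_{n-1},\dots,z_1,p_1,\dots,p_{n-1}).$$

Both ends of a link store the current estimate of its stream. The *target* $\phi_k(x,y)$ of stream $k$ is

$$F_i(x_i,z_i)\ \text{ for the stream }z_{i-1},\qquad J_{i,z}^\top(x_i,z_i)\,\Pi_{i-1}p_{i-1}\ \text{ for the stream }p_i,$$

where $p_0=1$. Each target depends on at most two earlier streams, and worker $i$ can compute it. The exact activations and gradients $y^*(x)$ solve $y_k=\phi_k(x,y)$ for all $k$.

**Algorithm 1** `Wave-EF21`

**Input:** $x^0$ and integers $r,w,K_0,K$.

1. Set all $y_k=0$ and run $\mathrm{Wave}(x^0)$ $K_0$ times.
2. For $t=0,\dots,K-1$, run $\mathrm{Wave}(x^t)$. Then each worker sets
$$g_i^t=J_{i,x}^\top(x_i^t,z_i)\,\Pi_{i-1}p_{i-1},\qquad x_i^{t+1}=x_i^t-g_i^t/L.$$
3. Output $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

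**Procedure** $\mathrm{Wave}(x)$. Time is divided into slots of $r$ rounds. For $s=1,\dots,w$, stream $k$ performs its $s$-th *refinement* in slot $2(k-1)+s$:

- At the start of the slot, the sender computes $\tau=\phi_k(x,y)$ from the current estimates.
- In each round of the slot, it sends $\mathcal C(\tau-y_k)$, and both ends add this vector to $y_k$.

**In-depth description.** A stream starts before its inputs are final, but it stays two slots behind them. As a result, the remaining change in its target is smaller than the error it is currently correcting. A wave lasts fewer than $4n+w$ slots, whereas finishing one stream at a time would take about $2nw$. The schedule is analogous to on-line arithmetic (Trivedi & Ercegovac, 1977), where leading digits are passed on before the later ones are known.

## 3. Convergence Results

### 3.1. Assumptions

**Definition 3.1.** A random map $\mathcal C$ is *$\alpha$-contractive*, $\alpha\in(0,1]$, if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for all $v$. Different rounds use independent randomness. Compressors used in the same round may be dependent.

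**Assumption 3.2.** There are $c\ge1$ and $M>0$ such that, for every $i$, $\|J_i\|\le c$ everywhere and $J_i$ is $M$-Lipschitz.

This is the operator-norm form of Assumptions 3.2 and 3.3 of Anonymous, whose Lemma B.5 also applies the derivative bound to $z_i$. We need no condition on the images of the $F_i$.

**Lemma 3.3.** *Under Assumption 3.2, $f$ is $\bar L$-smooth with $\bar L:=M\sum_{i=1}^nc^{2n-i-1}$.*

**Assumption 3.4.** The function $f$ is $L$-smooth with $0<L\le\bar L$, and $f(x^0)-\inf f\le\Delta$.

We put $\kappa:=\bar L/L$. By Lemma 3.3, $\kappa=1$ is always admissible. We measure streams in the weighted norms

$$|z_i|:=c^{i-n}\|z_i\|,\qquad |p_i|:=c^{n-i}\|p_i\|/\bar L,$$

and let $Y$ be an upper bound on $\max_k|y_k^*(x^0)|$.

### 3.2. Convergence Results

**Theorem 3.5.** *Let Assumptions 3.2 and 3.4 hold, and set*

$$w=\lceil\log_{16}(64n^{3/2}\kappa)\rceil,\qquad K_0=\lceil\log_{16}(1+Y\sqrt{L/\Delta})\rceil.$$

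*(a) For every $\alpha$-contractive compressor, Algorithm 1 with $r=\lceil9/\alpha\rceil$ satisfies*

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4L\Delta}{K}.\tag{3}$$

*Each of its $K+K_0$ waves takes $\mathcal O((n+\log\kappa)/\alpha)$ rounds, $\mathcal O(\log(n\kappa)/\alpha)$ messages per link, and $\mathcal O(\log(n\kappa))$ oracle calls per worker.*

*(b) Suppose that messages have at most $B$ bits, and that $D$ exceeds a threshold logarithmic in $n,\kappa,K,1+Y$ and $L/\Delta+\Delta/L$. With the quantizer of Appendix C.1 as the refinement, (3) still holds. Each wave then takes $\mathcal O((n+\log\kappa)(1+D/B))$ rounds and $\mathcal O(nD\log(n\kappa))$ bits in total.*

**Discussion.** Taking $K=\lceil4L\Delta/\varepsilon^2\rceil$ gives $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, and the start-up cost $K_0$ does not depend on $\varepsilon$. In terms of the number $T$ of rounds after start-up, the rate is

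$$\mathcal O\!\left(\frac{(n+\log\kappa)L\Delta}{\alpha T}\right).$$

If $f$ is smoother than the local constants suggest, those constants enter only through $\log\kappa$.

For a direct comparison with Theorem 3.7 of Anonymous, we also treat problem (2). Let each $z_i$ be restricted to a closed convex set, as the projection steps in that paper's proof also require. Write $u=(x,z)$, $\lambda=\max_i\lambda_i$ and $\mathcal G_\gamma(u)=(u-\operatorname{proj}(u-\gamma\nabla\Psi(u)))/\gamma$.

**Proposition 3.6.** *Let $\|J_i\|\le c$, and let $\Psi$ be $L_\Psi$-smooth on the feasible set, with gap $\Delta_\Psi$ at a feasible $u^0$. With $\gamma=(L_\Psi+13\lambda c/\alpha)^{-1}$, the method of Appendix C.2 uses one round per iteration and satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\mathcal G_\gamma(u^t)\|^2\le\frac{8(L_\Psi+13\lambda c/\alpha)\Delta_\Psi}{T}+\frac{160\lambda^2V^0}{\alpha T},$$

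*where $V^0$ is the initial compression error.*

The proof is the usual `EF21` argument. For comparison, the inverse stepsize in Appendix C.1 of Anonymous is of order at least $\lambda/\alpha^2$ for small $\alpha$.

## 4. Lower Bounds

A vector can be forwarded along a line in $\mathcal O(n+D/B)$ rounds at fixed precision. One might therefore hope that the depth and the compression level enter additively. We show that they do not.

An algorithm may now choose its oracle calls and messages as arbitrary measurable functions of local information and shared randomness. Its output may depend on the information of all workers.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $c\ge1$, $M,\Delta,\varepsilon>0$, $0<L\le\bar L$ and $Q\in\mathbb N$. Suppose that*

$$K_\varepsilon:=\frac{\min\{L\Delta,c^{2n}\}}{\varepsilon^2}\ge C_0,\qquad D\ge(nQK_\varepsilon)^{C_0}.$$

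*Consider an algorithm that makes at most $Q$ oracle calls per worker and obeys one of these budgets:*

*(a) its messages pass through a compressor, and it uses at most $c_0\,nK_\varepsilon/\alpha$ rounds;*

*(b) its messages have at most $B\ge1$ bits, and it uses at most $c_0\,n(1+D/B)K_\varepsilon$ rounds;*

*(c) it uses at most $Q$ rounds and sends at most $c_0\,nD\log n\cdot K_\varepsilon$ bits in total.*

*Then there is an instance of width $D$ satisfying Assumptions 3.2 and 3.4, with $x^0=0$ and $Y=c^n/\bar L$, and in case (a) an $\alpha$-contractive compressor, such that $\mathbb E\|\nabla f(\hat x)\|^2>\varepsilon^2$.*

**Discussion.** Take $L=\bar L$, so that only the local models are assumed smooth, and let $L\Delta\le c^{2n}$. For small $\varepsilon$ and large $D$, Theorems 3.5 and 4.1 give the following complexities.

| Resource | Optimal amount |
|---|---|
| Rounds with $\alpha$-contractive compressors | $\Theta\big(nL\Delta/(\alpha\varepsilon^2)\big)$ |
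| Rounds with $B$-bit messages | $\Theta\big(n(1+D/B)L\Delta/\varepsilon^2\big)$ |
| Total bits | $\Theta\big(nD\log n\cdot L\Delta/\varepsilon^2\big)$ |

A single run of Algorithm 1 attains the last two rows together. The round bounds remain tight for $\kappa\le2^{\mathcal O(n)}$, and the bit bound remains tight for $\kappa\le n^{\mathcal O(1)}$.

In the hard instance, half of the workers hold random orthogonal matrices $U_1,\dots,U_m$. Each unit of progress requires an approximation of $U_m\cdots U_1e$ for a fresh direction $e$. A link that carries $\beta$ bits per coordinate loses a fraction $2^{-\mathcal O(\beta)}$ of the energy of newly computed vectors. Multiplying these losses along the line gives (c). Tracking them over time as well gives (a) and (b).

## 5. Conclusion

We have determined the round and bit complexity of the original multi-level problem for wide models with $\bar L\Delta\le c^{2n}$. Three questions are not settled here: whether the $\log\kappa$ terms are necessary, whether the lower bounds keep growing with $\Delta$ beyond this range, and what happens when the number of oracle calls is comparable to the width. Stochastic gradients are also outside the scope of this paper.

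## References

Anonymous. Communication-efficient multi-level vertical federated learning. Manuscript submitted to ICML.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Fatkhullin, I., Sokolov, I., Gorbunov, E., Li, Z., and Richtárik, P. EF21 with bells & whistles. arXiv:2110.03294, 2021.

Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.

Kong, B., Huang, X., Xu, Y., Liang, Y., Wang, B., and Yuan, K. Clapping: Removing per-sample storage for pipeline parallel learning with communication compression. arXiv:2509.19029, 2025.

Langberg, M., Li, S., Mani Jayaraman, S. V., and Rudra, A. Topology dependent bounds for FAQs. *PODS*, 2019. arXiv:2003.05575.

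Lu, Y. M. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464, 2021.

Richtárik, P., Sokolov, I., and Fatkhullin, I. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

Trivedi, K. S. and Ercegovac, M. D. On-line algorithms for division and multiplication. *IEEE Transactions on Computers*, 1977.

Tyurin, A. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

Valdeira, P., Xavier, J., Soares, C., and Chi, Y. Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420, 2024.

Wang, J., Yuan, B., Rimanic, L., He, Y., Dao, T., Chen, B., Ré, C., and Zhang, C. Fine-tuning language models over slow networks using activation quantization with guarantees. *NeurIPS*, 2022.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

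Yang, S., Li, D.-Y., and Zhang, L. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276, 2026.

Yang, Y., Grover, P., and Kar, S. Rate distortion for lossy in-network linear function computation and consensus. *IEEE Transactions on Information Theory*, 2017. arXiv:1601.06224.

# Appendix

## A. Auxiliary Lemmas

The facts in this section are standard. Suppose that independent Haar matrices $U_j\in O(d)$ are accessed through adaptive products with $U_j$ and $U_j^\top$.

For each $j$, keep a list of pairs $(a,b)$ with $b=U_ja$. A product $U_jv$ adds a *forward pair*, in which $a$ is the normalized component of $v$ orthogonal to the listed $a$'s. A product $U_j^\top v$ adds a *backward pair*, in which $b$ is obtained from $v$ and the listed $b$'s in the same way. Nothing is added if the component is zero.

**Lemma A.1** (see Lu, 2021). *Given the history, the matrices are independent, and each $U_j$ acts as a uniformly random isometry from the complement of its listed $a$'s to the complement of its listed $b$'s. In particular, the new vector in each pair is uniform on the unit sphere of the corresponding complement.*

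*Proof.* Use induction on the number of products. The conditional law is invariant under rotations of either complement, so the next answer is uniform. Conditioning on that answer preserves invariance under the rotations that fix it, and does not affect the other matrices. □

**Lemma A.2.** *Let $\xi$ be uniform on the unit sphere of a subspace of $\mathbb R^d$ of dimension at least $d/2$, and let $\eta=d^{-1/4}$. For fixed $v$, $\mathbb P(|\langle\xi,v\rangle|>\eta\|v\|)\le2d^{-1/2}$.*

*Proof.* Apply Markov's inequality with $\mathbb E\langle\xi,v\rangle^2\le2\|v\|^2/d$. □

**Lemma A.3.** *Let $\Xi\subset\mathbb R^d$ be a uniformly random subspace of even dimension $q\in[2,d/2]$. For a fixed unit vector $v$ and $\theta\in(0,1)$, $\mathbb P(\operatorname{dist}(v,\Xi)\le\theta)\le d^q\theta^{d-q}$.*

*Proof.* The squared distance has law $\mathrm{Beta}(a,q/2)$ with $a=(d-q)/2$. Its density is at most $t^{a-1}/\mathrm B(a,q/2)$. Integrate over $[0,\theta^2]$ and use $1/(a\mathrm B(a,q/2))\le d^q$. □

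## B. Main Lemmas

**Proof of Lemma 3.3.** Write $f=G_1\circ\dots\circ G_n$, where $G_i(x_1,\dots,x_i,z_i)=(x_1,\dots,x_{i-1},F_i(x_i,z_i))$. The Jacobian of $G_i$ has norm at most $c$ and is $M$-Lipschitz. The argument of $G_i$ is $c^{n-i}$-Lipschitz in $x$. Changing the factors of the chain rule one at a time gives the constant $\sum_ic^{n-1}Mc^{n-i}=\bar L$. □

Put $\pi_i=Mc^{2n-i-1}/\bar L$, so that $\sum_i\pi_i=1$. For a random stream vector, let $[v]=(\mathbb E|v|^2)^{1/2}$. In this section, $\delta$ denotes the difference between two values of a quantity.

**Lemma B.1.**

*(i) For fixed $x$, the target of $z_{i-1}$ changes by at most $|\delta z_i|$, and the target of $p_i$ by at most $|\delta p_{i-1}|+\pi_i|\delta z_i|$, in their weighted norms. Moreover, $\|\delta g_i\|\le\bar L(|\delta p_{i-1}|+|\delta z_i|)$.*

*(ii) $|y_k^*(x)-y_k^*(x')|\le\|x-x'\|$ for all $k$.*

*(iii) If $[y_j-\phi_j(x,y)]\le R$ for all $j\le k$, then $[y_k-y_k^*(x)]\le2nR$. If this is assumed only for $j<k$, then $[\phi_k(x,y)-y_k^*(x)]\le2nR$.*

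*Proof.* Assumption 3.2 gives $\|\delta F_i\|\le c\|(\delta x_i,\delta z_i)\|$. Since $\Pi_{i-1}$ is nonexpansive and has values of norm at most $c^{i-1}$,

$$\frac{c^{n-i}}{\bar L}\,\|\delta(J_i^\top\Pi_{i-1}p_{i-1})\|\le|\delta p_{i-1}|+\pi_ic^{i-n}\|(\delta x_i,\delta z_i)\|.\tag{4}$$

Setting $\delta x=0$ proves (i).

For the exact values, downward induction on $i$ gives $\|(\delta x_i,\delta z_i)\|^2\le c^{2(n-i)}\sum_{j\ge i}\|\delta x_j\|^2$. Hence $|\delta z_i|\le\|\delta x\|$, and (4) gives $|\delta p_i|\le\sum_{j\le i}\pi_j\|\delta x\|$. This proves (ii).

By (i), each forward error in (iii) is at most $nR$. Each backward error is then at most $nR+\sum_i\pi_i\,nR=2nR$. For the last claim, replace $y_k$ by $\phi_k(x,y)$. □

Within a wave, let $y_k^s$ be the estimate after $s$ refinements, and let $\tau_k^s$ be the target of refinement $s$.

**Lemma B.2.** *Suppose that $4n16^{-w}\le1$ and that, for some $\nu\ge0$, every refinement satisfies*

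$$[y_k^s-\tau_k^s]\le\tfrac1{64}[y_k^{s-1}-\tau_k^s]+\nu.\tag{5}$$

*Let $\mathcal E$ and $\mathcal E'$ be the values of $\max_k[y_k-y_k^*(x)]$ before and after the wave. Then $\mathcal E'\le4n16^{-w}\mathcal E+8n\nu$.*

*Proof.* Let $\tau_k=\phi_k(x,y^w)$ be the target at the final estimates, and put $A=2\mathcal E+4\cdot16^w\nu$. We prove by induction on $k$, and then on $s$, that

$$[y_k^s-\tau_k]\le A16^{-s}\qquad(0\le s\le w).\tag{6}$$

Assume (6) for all earlier streams. Lemma B.1(iii) gives $[\tau_k-y_k^*]\le2nA16^{-w}\le A/2$. Since $\mathcal E\le A/2$, (6) holds for $s=0$.

When refinement $s$ of stream $k$ begins, each stream $j<k$ has either finished or completed at least $s+1$ refinements. By (6), its estimate is within $2A16^{-s-1}$ of $y_j^w$. Lemma B.1(i) then gives $[\tau_k^s-\tau_k]\le4A16^{-s-1}$. By (5),

$$[y_k^s-\tau_k]\le\tfrac1{64}[y_k^{s-1}-\tau_k]+\tfrac{65}{64}[\tau_k^s-\tau_k]+\nu\le A16^{-s}\left(\tfrac14+\tfrac{65}{256}+\tfrac14\right).$$

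This proves (6). Finally, apply Lemma B.1(iii) with $R=A16^{-w}$. □

## C. Main Theorems

### C.1. Proof of Theorem 3.5

We first assume (5). Let $\mathcal E_t$ and $\mathcal E_t'$ be the errors before and after the wave of iteration $t$. Put

$$a_t=(\mathbb E\|\nabla f(x^t)\|^2)^{1/2},\qquad b_t=2\sqrt n\,\bar L\mathcal E_t',\qquad\nu'=16n^{3/2}\bar L\nu.$$

The projections do not change the exact values, because $\|p_i^*\|\le c^i$. Lemma B.1 therefore gives

$$\mathbb E\|g^t-\nabla f(x^t)\|^2\le b_t^2,\qquad\mathcal E_{t+1}\le\mathcal E_t'+(a_t+b_t)/L.$$

Our choice of $w$ ensures $4n16^{-w}\le1/(16\sqrt n\kappa)$, so Lemma B.2 yields

$$b_{t+1}\le\tfrac14b_t+\tfrac18a_t+\nu'.$$

Applied to the $K_0+1$ waves at $x^0$, the same lemma yields

$$b_0\le\tfrac1816^{-K_0}LY+2\nu'\le\tfrac18\sqrt{L\Delta}+2\nu'.$$

Regard $a=(a_t)_{t<K}$ and $b=(b_t)_{t<K}$ as vectors. The last two displays and the triangle inequality imply

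$$\|b\|\le\tfrac16\sqrt{L\Delta}+\tfrac16\|a\|+4\nu'\sqrt K.$$

By smoothness,

$$f(x^{t+1})\le f(x^t)-\tfrac1{2L}\|\nabla f(x^t)\|^2+\tfrac1{2L}\|g^t-\nabla f(x^t)\|^2.$$

Summing gives $\|a\|\le\sqrt{2L\Delta}+\|b\|$, and hence

$$\|a\|\le1.9\sqrt{L\Delta}+5\nu'\sqrt K.$$

Thus (3) holds whenever $50\nu'\sqrt K\le\sqrt{L\Delta}$.

*Part (a).* The target is frozen during a slot, and $(1-\alpha)^{r/2}\le\exp(-4.5)<1/64$. So (5) holds with $\nu=0$. A wave has fewer than $4n+w$ slots, and each stream is active in $w$ of them. This gives the stated costs.

*Part (b).* Encode $v=\tau_k^s-y_k^{s-1}$ as follows. Round its direction to a $1/64$-net of the sphere with at most $129^D$ points, and round $|v|$ down to a multiple of $2^{-D}$. Both ends add the decoded vector to $y_k$. Then (5) holds with $\nu=2^{-D}$, and a logarithmic threshold on $D$ ensures $50\nu'\sqrt K\le\sqrt{L\Delta}$.

It remains to bound $|v|$. The iterates are now deterministic, and the proof of Lemma B.2 shows that $|v|\le2A=4\mathcal E+8\cdot16^w\nu$. In the waves at $x^0$ we have $\mathcal E\le Y+16n\nu$. Afterwards, $\mathcal E_{t+1}\le(a_t+2b_t)/L\le4\sqrt{\Delta/L}$.

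Above a logarithmic threshold on $D$, it follows that $|v|\le2^D$. There are then at most $129^D(4^D+1)\le2^{10D}$ codewords. A refinement takes $10D$ bits and $\lceil10D/B\rceil$ rounds. □

### C.2. Proof of Proposition 3.6

Workers $i-1$ and $i$ share estimates $\mathcal Z_{i-1}$ of $z_{i-1}$ and $\mathcal H_i$ of $F_i(x_i,z_i)$. Worker $i$ takes a projected step on $(x_i,z_i)$ with the gradient estimate

$$g_i=2\lambda_iJ_i^\top(F_i-\mathcal Z_{i-1})+\big(0,\;2\lambda_{i+1}(z_i-\mathcal H_{i+1})\big).$$

For $i=1$ the first term is $\nabla F_1$, and for $i=n$ the second term is absent. After the step, each estimate is increased by $\mathcal C(\text{new value}-\text{estimate})$. Define

$$V^t=\mathbb E\sum_{i\ge2}\big(c^2\|\mathcal Z^t_{i-1}-z^t_{i-1}\|^2+\|\mathcal H^t_i-F_i(x_i^t,z_i^t)\|^2\big),\qquad\Omega^t=\mathbb E\|u^{t+1}-u^t\|^2.$$

Then $\mathbb E\|g^t-\nabla\Psi(u^t)\|^2\le8\lambda^2V^t$. Contraction and Young's inequality give $V^{t+1}\le(1-\alpha/2)V^t+4c^2\Omega^t/\alpha$, so

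$$\sum_{t<T}V^t\le\frac{2V^0}\alpha+\frac{8c^2}{\alpha^2}\sum_{t<T}\Omega^t.$$

We use the standard inexact projected descent inequality (Fatkhullin et al., 2021; inequality (11) of Anonymous):

$$\Psi(u^{t+1})\le\Psi(u^t)-\tfrac\gamma8\|\mathcal G_\gamma(u^t)\|^2-\left(\tfrac1{2\gamma}-\tfrac{L_\Psi}2\right)\|u^{t+1}-u^t\|^2+\tfrac{5\gamma}4\|g^t-\nabla\Psi(u^t)\|^2.$$

Take expectations and sum over $t$. The terms $\Omega^t$ can be dropped, because $160(\gamma\lambda c/\alpha)^2+\gamma L_\Psi\le1$. Dividing by $\gamma T/8$ gives the claim. □

## D. Proofs for the Lower Bounds

Symbols introduced in this section are local to it. For a small absolute constant $c_1$, set

$$m=\lfloor n/2\rfloor,\quad d=\lfloor(D-1)/2\rfloor,\quad K=\lfloor c_1K_\varepsilon\rfloor,\quad N=2K,\quad q=2nQ+2K,\quad\eta=d^{-1/4}.$$

"For large $d$" means that $d$ exceeds a fixed polynomial in $n,Q,K$. A large $C_0$ ensures this, as well as $K\ge1$. An event is *typical* if it fails with probability at most $\operatorname{poly}(n,Q,K)\,d^{-1/2}$. We will intersect only polynomially many such events.

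### D.1. The hard instance

Let $e_1,\dots,e_N\in\mathbb R^d$ be a uniformly random orthonormal system. Independently, let $U_1,\dots,U_m$ be independent Haar matrices. Write

$$U=U_m\cdots U_1,\qquad t_j=\langle e_j,x\rangle,\qquad s_j=e_1+\dots+e_j,\qquad s_0=0.$$

Put $\mu=1/100$, $\delta=\mu/(4\sqrt N)$ and $R=11\sqrt N$. Fix a smooth $\psi$ with $0\le\psi'\le8$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$\varphi(t)=t(1-\psi(|t|)),\qquad\Phi(t)=\int_0^t\min\{1,2(\tau-\delta)_+\}\,d\tau,\qquad\chi(x)=1-\psi\!\left(\tfrac{\|x\|}{4R}\right).$$

Let $h(x)=\|x\|^2/2$ for $\|x\|\le R$, and $h(x)=R\|x\|-R^2/2$ otherwise. Finally, set

$$P(x)=\sum_{j=1}^N\Phi(t_j)+\mu\sum_{j=1}^{N-1}\varphi(t_j)\psi(t_{j+1}),$$

$$\Gamma_j(x)=-\mu\big(1-\psi(\|x-s_{j-1}\|)\big)t_j\qquad(1\le j\le N),$$

$$H(u,v)=h(u)-\chi(u)P(u)+\sum_{j\text{ odd}}\Gamma_j(u)+\sum_{j\text{ even}}\Gamma_j(U^\top v),\qquad\hat f(x)=H(x,Ux).$$

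The term $\Gamma_j$ pushes from $s_{j-1}$ towards $s_j$, and it vanishes outside the ball of radius $1/2$ around $s_{j-1}$. To see it for even $j$, an algorithm must locate $Us_{j-1}$ to constant accuracy.

**Lemma D.1.** *For an absolute constant $C_1$, the function $H$ is $C_1$-smooth and $C_1\sqrt N$-Lipschitz. Moreover, $\hat f(0)-\inf\hat f\le3N$, and $\|\nabla\hat f(x)\|\le\mu/2$ implies $\|x-s_N\|\le1/4$.*

*Proof.* We have $|\varphi|\le1/2$ and $|\varphi'|\le5$, so the second sum in $P$ contributes at most $9\mu$ to each partial derivative in $t_j$. Thus $\|\nabla P\|\le2\sqrt N$ and $|P(x)|\le2\sqrt N\|x\|$. Each $t_j$ occurs in at most three terms, so $P$ is $\mathcal O(1)$-smooth.

The cutoff $\chi$ vanishes for $\|x\|\ge2R$, with $\|\nabla\chi\|\le2/R$ and $\|\nabla^2\chi\|=\mathcal O(R^{-2})$. Hence $\chi P$ is $\mathcal O(1)$-smooth and $\|\nabla(\chi P)\|\le10\sqrt N$.

The supports of the $\Gamma_j$ have disjoint interiors, and $|t_j|\le1/2$ on the support of $\Gamma_j$. Any sum of these terms is therefore $\mathcal O(1)$-smooth, is bounded by $\mu/2$, and has gradient norm at most $5\mu$. This proves the claims about $H$. The gap bound follows from $\hat f(0)=0$ and $h(x)-2\sqrt N\|x\|\ge-2N$.

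Now let $\|\nabla\hat f(x)\|\le\mu/2$. Then $\|x\|<R$, since otherwise the gradient norm is at least $\sqrt N-5\mu$. Let $\Sigma(x)=\|x\|^2/2-\sum_j\Phi(t_j)$. Its gradient is $x_\perp+\sum_jW(t_j)e_j$, where $x_\perp$ is the component orthogonal to all $e_j$ and

$$W(t)=\begin{cases}t,&t\le\delta,\\2\delta-t,&\delta\le t\le\frac12+\delta,\\t-1,&t\ge\frac12+\delta.\end{cases}$$

In particular,

$$\operatorname{dist}(t,\{0,1\})\le|W(t)|+2\delta,\qquad W(t)\le\delta\ \text{ for }t\le1.\tag{7}$$

We have $|W(t_j)|\le\mu/2+9\mu+5\mu$, so each $t_j$ is within $0.15$ of $0$ or of $1$. Call $j$ *off* or *on* accordingly. Near $x$, the second sum in $P$ equals $\mu\sum t_j$, taken over those off indices $j$ for which $j+1$ is on.

Suppose that such a $j$ exists. Then $x$ is at distance at least $0.85$ from every $s_k$, so all the $\Gamma$ terms vanish near $x$. This gives $\langle e_j,\nabla\hat f\rangle=W(t_j)-\mu<-\mu/2$, a contradiction.

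The on indices therefore form a set $\{1,\dots,k\}$, possibly empty, and $\|\nabla\Sigma(x)\|\le5.5\mu$. By (7),

$$\|x-s_k\|\le5.5\mu+2\delta\sqrt N=6\mu<1/4.$$

If $k<N$, then $\sum_j\Gamma_j=-\mu t_{k+1}$ near $x$, and the direction $e_{k+1}$ gives the same contradiction. Hence $k=N$. □

We now distribute $\hat f$ over the workers. Set $L'=L/(36C_1)$ and $\lambda=4\varepsilon/(\mu L')$. Let $\omega_i=\pi_i/\sum_{j\le n-m}\pi_j$ for $i\le n-m$, and $\omega_i=0$ otherwise. The $\pi_i$ are nonincreasing, so $\omega_i\le2\pi_i$.

Put $\rho_i=c/(1+\omega_i)$, and write $\rho_{\le i}$ and $\rho_{>i}$ for the corresponding products. Activations have the form $(u,v,\zeta)\in\mathbb R^{2d+1}$. Only the parameter $x_n=x\in\mathbb R^d$ affects the models:

$$\begin{aligned}
F_n(x)&=\tfrac c{\sqrt2}(x,U_1x,0),\\
F_{n+1-j}(u,v,\zeta)&=c\,(u,U_jv,\zeta)&&(2\le j\le m),\\
F_i(u,v,\zeta)&=\rho_i\,(u,v,\zeta+\ell_i(u,v))&&(2\le i\le n-m),\\
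F_1(u,v,\zeta)&=\rho_1\,(\zeta+\ell_1(u,v)),
\end{aligned}$$

where

$$\ell_i(u,v)=\frac{\omega_iL'\lambda^2}{\rho_{\le i}}\,H\!\left(\frac{\sqrt2\,(u,v)}{\lambda\rho_{>i}}\right).$$

**Lemma D.2.** *For small $c_1$, this instance satisfies Assumptions 3.2 and 3.4 with $Y=c^n/\bar L$. Moreover, $\|\nabla f(x)\|\le2\varepsilon$ implies $\|x/\lambda-s_N\|\le1/4$.*

*Proof.* Worker $i\le n-m$ receives $(u,v)=\rho_{>i}(x,Ux)/\sqrt2$. Hence

$$f(x)=\sum_i\rho_{\le i}\,\ell_i=L'\lambda^2\hat f(x/\lambda).$$

This function is $2C_1L'$-smooth, and its gap is $\mathcal O(N\varepsilon^2/L)\le\Delta$. The claim about stationary points follows from Lemma D.1.

Since $\prod_i(1+\omega_i)\le3$, we have $\|\nabla\ell_i\|\le\omega_i\cdot\mathcal O(\varepsilon\sqrt N/c^n)\le\omega_i$. Thus $\|J_i\|\le\rho_i(1+\omega_i)=c$. The Lipschitz constant of $J_i$ is at most

$$\frac{2C_1L'\omega_i}{\rho_{\le i-1}\,\rho_{>i}^2}\le\frac{36C_1L'\pi_i}{c^{2n-i-1}}=\frac{LM}{\bar L}\le M.$$

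The other models are linear with norm $c$. At $x=0$ all activations vanish, and $|p_i^*|\le c^n/\bar L$. □

### D.2. Blocks, phases and the truncated run

For $j\le m$, call worker $n+1-j$ *party $j$*. Each of its oracle calls can be answered by one product with $U_j$ and one with $U_j^\top$. Merge the remaining workers into *party $m+1$*. Each of their calls can be answered by one query to $(H,\nabla H)$. *Link $j$* carries messages from party $j$ to party $j+1$.

In case (a) we use the erasure compressor, as Yang et al. (2026) do for online learning. One coin is tossed per round. With probability $\alpha$ all messages arrive intact, and otherwise all are replaced by zero. This compressor is $\alpha$-contractive.

Fix these coins and the randomness of the algorithm. Put $S=\lceil m/2\rceil$. We group rounds into *blocks* and blocks into *phases*, and choose a number $\sigma$. In each case $\beta$ is defined by $2^{-6\beta}=1-\sigma^2$.

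| Case | $\sigma$ | A block ends | Blocks per phase |
|---|---|---|---|
| (a) | $1/144$ | with the first round whose messages arrive | $S$ |
| (b) | $1/144$ | after $1+\lfloor\beta d/(2B)\rfloor$ rounds | $S$ |
| (c) | $4^{-2/m}$ | with the round in which its traffic exceeds $\beta md/2$ bits, or when the algorithm halts | $1$ |

In (a) and (b), $\beta$ is an absolute constant, and we pad a halted run with idle rounds. In (c), $1/(2m)\le1-\sigma^2\le\min\{255/256,6/m\}$, so $\beta=\Theta(\log n)$.

The *record* of a link in a block is the sequence of its messages in all rounds of the block except the last. Messages of the last round cannot affect oracle calls within the block.

In (a) and (b), call every link *light*. In (c), call a link light if its record has at most $\beta d$ bits, so that at least $m/2$ links are light. The record of a light link belongs to a set that is fixed at the start of the block and has size at most

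$$Q(\beta d+1)^Q\,2^{\beta d}.\tag{8}$$

Indeed, there is one possible record in (a). In (b), each message has at most $2^{2B}$ values. In (c), we choose the number of messages, their lengths and their contents.

Let $H_k$ be $H$ with every term that involves some $e_j$, $j\ge2k$, deleted. It is determined by $e_1,\dots,e_{2k-1}$ and $Ue_1,\dots,Ue_{2k-2}$. The *truncated run* lasts at most $K$ phases and uses $H_k$ in place of $H$ in phase $k$.

We generate this run with the help of a referee. Before phase $k\ge2$, the referee draws $e_{2k-2}$ and computes $Ue_{2k-3}$ and $Ue_{2k-2}$ by forward products. Each phase $k\ge1$ then begins with the draw of $e_{2k-1}$. The *history* consists of everything seen by the parties and the referee.

The truncated run accesses each matrix only through at most $q$ products, so Lemma A.1 applies. Party $m+1$ makes at most $q$ queries.

Fix a phase $k$. For $j\le m$, let $\mathsf A_j$ and $\mathsf B_j$ have as columns the vectors $a$ and $b$ of the forward pairs of $U_j$ created in this phase. Let $\mathsf A_{m+1}$ be obtained by applying Gram–Schmidt, in time order, to the vectors $v-Us_{2k-2}$ over the queries $(u,v)$ of the phase. Label every column by the block in which it was created, and put

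$$\mathsf T_j=\mathsf A_{j+1}^\top\mathsf B_j.$$

Then $\|\mathsf T_j\|\le1$. Let $\mathsf D_j$ keep the entries of $\mathsf T_j$ whose row and column labels agree, and be zero elsewhere.

**Lemma D.3.** *For large $d$, typically $\|\mathsf D_j\|\le\sigma$ for every light link $j$.*

*Proof.* Fix $j$ and a block, and condition on the history at the start of the block. By Lemma A.1, we may generate the block as follows. Give each matrix two fresh sequences of $q$ independent uniform unit vectors, one for forward pairs and one for backward pairs. To create a pair, project the next vector $\xi$ of the relevant sequence onto the current complement and normalize it.

Let $\Xi$ be the span of the whole forward sequence of $U_j$. It is a uniformly random $q$-dimensional subspace. By Lemma A.2, typically each $\xi$ that is used has inner product at most $\eta$ in absolute value with every previously listed $b$. The resulting vector $b$ then satisfies $\|b-\xi\|\le2\sqrt q\,\eta$. So every unit vector in the span of this block's columns of $\mathsf B_j$ is within $2q\eta$ of $\Xi$.

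During the block, parties $j+1,\dots,m+1$ depend only on the initial history, the sequences of $U_{j+1},\dots,U_m$, and the record of link $j$. For each candidate record, simulate these parties and take the span of the columns of $\mathsf A_{j+1}$ that they create. This gives a family of subspaces of dimension at most $q$. The family is independent of $\Xi$, and its size is bounded by (8).

Take an $\eta$-net of the unit sphere of each subspace, and put $\theta=4^{-\beta}$. By Lemma A.3, the probability that some net point is within $\theta$ of $\Xi$ is at most

$$Q(\beta d+1)^Q2^{\beta d}\,(3/\eta)^q\,d^q\,4^{-\beta(d-q)}=2^{-\beta d+\mathcal O(q\log d)}.$$

Outside this event, all unit vectors in all these subspaces are at distance at least $\theta-\eta$ from $\Xi$. If the link is light, its actual record is one of the candidates. The corresponding diagonal block of $\mathsf T_j$ then has norm at most

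$$\sqrt{1-(\theta-\eta)^2}+2q\eta\le\sqrt{1-\theta^3}=\sigma.$$

The inequality holds for large $d$ because $\theta^2-\theta^3\ge n^{-\mathcal O(1)}$. A union bound over links and blocks completes the proof. □

**Lemma D.4.** *For large $d$, typically $\|\mathsf A_{m+1}^\top Ue_{2k-1}\|\le1/2$.*

*Proof.* Put $w_0=e_{2k-1}$, $w_j=U_jw_{j-1}$ and $\gamma_j=\mathsf A_j^\top w_{j-1}$. We must bound $\|\gamma_{m+1}\|$.

Let $\mathsf P_j$ project onto the complement of all $a$'s listed for $U_j$ by the end of the phase. Then

$$w_j=\mathsf B_j\gamma_j+\sum_{\text{other pairs }(a,b)}\langle a,w_{j-1}\rangle\,b+U_j\mathsf P_jw_{j-1}.$$

The other pairs either predate the phase or are backward pairs of this phase. We apply Lemma A.2 three times.

- If a pair predates the phase, then $\langle a,w_{j-1}\rangle=\langle U_1^\top\cdots U_{j-1}^\top a,e_{2k-1}\rangle$. Given all matrices and the earlier history, $e_{2k-1}$ is uniform on the sphere orthogonal to $e_1,\dots,e_{2k-2}$.
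- For a backward pair of this phase, condition on the preceding history and on $U_1,\dots,U_{j-1}$. This fixes $w_{j-1}$, while $a$ is uniform on the sphere of the current complement.
- For the last term, condition on the history at the end of the phase and on $U_1,\dots,U_{j-1}$. This fixes $\mathsf A_{j+1}$ and $\mathsf P_jw_{j-1}$. The vector $U_j\mathsf P_jw_{j-1}$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d-q$.

Typically, then, all coefficients in the sum and all entries of $\mathsf A_{j+1}^\top U_j\mathsf P_jw_{j-1}$ are at most $\eta$ in absolute value. It follows that $\|\gamma_{j+1}-\mathsf T_j\gamma_j\|\le2\sqrt q\,\eta$. Since $\|\gamma_1\|\le1$ and $\|\mathsf T_j\|\le1$,

$$\|\gamma_{m+1}\|\le\|\mathsf T_m\cdots\mathsf T_1\|+2m\sqrt q\,\eta.\tag{9}$$

In case (c) there is a single block, so $\mathsf T_j=\mathsf D_j$. By Lemma D.3, the product has norm at most $\sigma^{m/2}=1/4$.

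In cases (a) and (b), write $\mathsf T_j=\mathsf D_j+\mathsf N_j+\mathsf E_j$. Here $\mathsf N_j$ contains the entries whose row label is later than the column label, and $\mathsf E_j$ contains those whose row label is earlier.

An entry of $\mathsf E_j$ pairs an already known unit vector with a freshly drawn vector $b$. By Lemmas A.1 and A.2, typically $\|\mathsf E_j\|\le q\eta$, and hence $\|\mathsf N_j\|\le2$. Removing all the $\mathsf E_j$ changes the product by at most $(1+q\eta)^m-1$.

Expand $(\mathsf D_m+\mathsf N_m)\cdots(\mathsf D_1+\mathsf N_1)$. Each $\mathsf D_j$ preserves the block label and each $\mathsf N_j$ strictly increases it. Terms with $S$ or more factors $\mathsf N_j$ therefore vanish. As $S-1\le m/2$, the remaining terms have total norm at most

$$\sum_{l<S}\binom ml2^l\sigma^{m-l}\le3^m\sigma^{m/2}=4^{-m}\le\tfrac14.$$

In every case, (9) is at most $1/2$ for large $d$. □

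### D.3. Proof of Theorem 4.1

We first show that the true and truncated runs typically coincide during the first $K$ phases.

Condition on all matrices and on the truncated history through phase $k$. Each $e_j$ with $j\ge2k$ is then uniform on the sphere orthogonal to $e_1,\dots,e_{2k-1}$. By Lemma A.2, typically every query $(u,v)$ of this phase satisfies

$$|\langle e_j,u\rangle|\le\eta\|u\|,\qquad|\langle e_j,U^\top v\rangle|\le\eta\|v\|\qquad(j\ge2k).$$

For large $d$ we have $2R\eta<\delta$. Each term deleted from $H_k$ then vanishes in a neighborhood of the query:

- If $\|u\|\le2R$, the deleted terms of $P$ vanish because $|\langle e_j,u\rangle|<\delta$ for $j\ge2k$. If $\|u\|>2R$, then $\chi$ vanishes.
- For $j\ge2k+1$, the support of $\Gamma_j$ lies in the closed set $\{x:\|x\|\le2R,\ t_{2k}\ge1/2\}$. This set contains neither $u$ nor $U^\top v$.
- If $U^\top v$ were in the support of $\Gamma_{2k}$, then $v-Us_{2k-2}$ would be within $1/2$ of $Ue_{2k-1}$. This would give $\|\mathsf A_{m+1}^\top Ue_{2k-1}\|\ge\sqrt3/2$, contrary to Lemma D.4.

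All oracle answers therefore agree, and induction over the calls shows that the two runs coincide.

Next, for small $c_0$ the algorithm halts within $K$ phases.

- In (a), it uses at most $KS/(10\alpha)$ rounds. By Markov's inequality, with probability at least $9/10$ fewer than $KS$ of these rounds deliver their messages.
- In (b), $K$ phases contain $KS(1+\lfloor\beta d/(2B)\rfloor)=\Omega(n(1+D/B)K_\varepsilon)$ rounds.
- In (c), running beyond $K$ phases requires more than $K\beta md/2=\Omega(nD\log n\cdot K_\varepsilon)$ bits.

The output of the truncated run is determined before $e_N=e_{2K}$ is drawn. So typically its component $\hat x_n$ satisfies $|\langle e_N,\hat x_n\rangle|\le\eta\|\hat x_n\|$. This rules out $\|\hat x_n/\lambda-s_N\|\le1/4$, which would imply $3/4\le2R\eta$. Lemma D.2 now gives $\|\nabla f(\hat x)\|>2\varepsilon$.

For large $d$, all these events hold together with probability at least $1/2$ over the instance, the coins and the randomness of the algorithm. By averaging, some fixed instance satisfies $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$. □
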